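# EXACT LAST-ITERATE RATES OF REFLECTED AND OPTIMISTIC ALGORITHMS IN TIME-VARYING GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, the worst-case last-iterate error of the reflected gradient (RG) and accelerated reflected gradient (ARG) algorithms in perturbed monotone games. The result holds at every horizon $T$ and for every nonincreasing bound on the perturbation. For a perturbation of size $t^{-\alpha}$ and a bounded action set, the rate of RG is $\Theta(T^{-\min\{\alpha,1\}/2})$ and that of ARG is $\Theta(T^{-\min\{1,\max\{\alpha/2,\alpha-1/2\}\}})$. Hence RG keeps its unperturbed rate exactly when $\alpha\ge1$, and ARG exactly when $\alpha\ge3/2$. The previous sufficient conditions were $\alpha\ge2$ and $\alpha>3$. We also prove a last-iterate rate for the optimistic gradient (OG) algorithm in periodic monotone games with a common Nash equilibrium. When the Jacobians are Lipschitz and the period is $m$, this rate is $O(\sqrt m\,T^{-1/4})$, and bilinear games attain it for every $m\ge5$.

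## 1 INTRODUCTION

We consider players who repeatedly choose actions from closed convex sets while their cost functions change. They learn from gradients of the current costs, with a constant step size.

We ask two questions. How much perturbation can the RG and ARG algorithms absorb without slowing down, and what are their rates beyond that level? How fast does the last iterate of the OG algorithm converge in a periodic game?

### 1.1 BACKGROUND

Nash equilibria of a monotone game are the solutions of a monotone variational inequality. The RG, ARG and OG algorithms solve such inequalities with one projection per iteration.

Our starting point is the paper *Similarity and separation of last-iterate convergence between optimism and reflected algorithms in time-varying games*, cited as [S]. Let $\delta_t$ bound the difference between the gradients of the current game and those of its limit. For bounded action sets and $\sum_t\delta_t<\infty$, [S, Theorem 2] bounds the tangent residual of RG by $O(T^{-1/2}+(\sum_{t\ge T/2}\delta_t)^{1/2})$. For ARG, [S, Theorem 4] gives $O(1/T)$ when $\sum_tt^2\delta_t<\infty$. For OG and games sharing an equilibrium, [S, Theorem 6] gives a best-iterate rate $O(T^{-1/2})$. A last-iterate rate for OG is left open there.

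### 1.2 RELATED WORKS

#### 1.2.1 Previous research on the algorithms and on inexact iterations

Malitsky (2015) introduced RG. Cai & Zheng (2023) introduced ARG and proved the time-invariant last-iterate rates $O(T^{-1/2})$ for RG and $O(1/T)$ for ARG. Our potential $V_t$ is theirs, up to normalization. The energy estimate for OG goes back to Hsieh et al. (2019) and Malitsky & Tam (2020). Golowich et al. (2020) used Lipschitz Jacobians for last-iterate upper bounds, and slow rotations for lower bounds, in time-invariant games.

The closest results on errors concern iterations of nonexpansive maps. For the Krasnosel'skii–Mann iteration with errors $t^{-\alpha}$, Bravo et al. (2019) obtained $O(T^{1/2-\alpha})$ for $1/2\le\alpha<1$, $O(T^{-1/2}\log T)$ for $\alpha=1$, and $O(T^{-1/2})$ for $\alpha>1$. For the Halpern proximal iteration, Liang et al. (2024) obtained $O(1/T)$ for $\alpha>3/2$, and Yang et al. (2026) obtained it under $\sum_tt^2\delta_t^2<\infty$. The last two works already let errors enter a potential quadratically. None of these results covers the explicit RG and ARG steps, and the two Halpern conditions exclude the endpoint $\alpha=3/2$.

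We reach that endpoint by comparison with the exact Halpern proximal path, whose rate is due to Lieder (2021) and Kim (2021). An error-free auxiliary iteration is also used by Tamizholi et al. (2026) in stochastic approximation.

#### 1.2.2 Previous research on time-varying games

Feng et al. (2023) studied unconstrained bilinear games, both periodic and perturbed, with rates that depend on the payoff matrices. Feng et al. (2024) treated constrained periodic bilinear games. Chen & Yu (2025) analyzed the extra gradient and past extra gradient algorithms in monotone games under the bounded accumulated perturbations (BAP) assumption $\sum_t\delta_t<\infty$. The work [S] carried this program over to RG, ARG and OG.

### 1.3 OUR CONTRIBUTIONS

- We prove matching upper and lower bounds for RG and ARG for every nonincreasing sequence $\delta_t$, on bounded and unbounded action sets. They hold for every step size $\eta<1/(2L)$.
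- We remove the BAP assumption. On a bounded action set, $\delta_t\to0$ is enough for the residuals of both algorithms to vanish.
- We give a last-iterate rate for OG in all periodic Lipschitz monotone games with a common equilibrium. For Lipschitz Jacobians we find its exact order in both the horizon and the period.

Table 1: Last-iterate rates for $\delta_t=(t+1)^{-\alpha}$ on bounded action sets. Starred entries are those stated in the proof sketch of [S, Theorem 4].

| ALG | DECAY | [S] | THIS PAPER |
|---|---|---|---|
| RG, ARG | $0<\alpha\le1$ | not covered | $\Theta(T^{-\alpha/2})$ |
| RG | $1<\alpha<2$ | $O(T^{-(\alpha-1)/2})$ | $\Theta(T^{-1/2})$ |
| RG | $\alpha\ge2$ | $O(T^{-1/2})$ | $\Theta(T^{-1/2})$ |
| ARG | $1<\alpha<3/2$ | $O(T^{-1/2})^*$ | $\Theta(T^{1/2-\alpha})$ |
| ARG | $3/2\le\alpha\le3$ | $O(T^{-1/2})^*$ | $\Theta(1/T)$ |
| ARG | $\alpha>3$ | $O(1/T)$ | $\Theta(1/T)$ |

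Section 2 fixes the model. Sections 3, 4 and 5 treat RG, ARG and OG, and Section 6 lists what remains open. Complete proofs are in Sections A–E.

## 2 PRELIMINARIES

### 2.1 NOTATIONS

The joint action set $\mathcal Z\subseteq\mathbb R^n$ is nonempty, closed and convex. Its Euclidean projection is $\Pi$ and its normal cone is $N_{\mathcal Z}$. A game is represented by the operator that stacks each player's gradient with respect to their own action. As the algorithms may query points outside $\mathcal Z$, operators are defined on $\mathbb R^n$.

Throughout,
$$\sigma:=\eta L\in(0,1/2).$$
Positive constants $c,C$, and the constants implicit in $\lesssim,\gtrsim,\asymp$, depend only on $\sigma$ unless stated otherwise.

### 2.2 MODEL OF TIME-VARYING GAMES

A Nash equilibrium of a monotone game $F$ is a point $z^*\in\mathcal Z$ with $0\in F(z^*)+N_{\mathcal Z}(z^*)$.

**Assumption 1** (Perturbed games). $F_t=F+G_t$, where $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$ and has a Nash equilibrium $z^*$. At the queried points, $\|G_t(z_{t+1/2})\|\le\delta_t$. The diameter of $\mathcal Z$ is at most $D\in(0,\infty]$. The initial points $z_0\in\mathcal Z$ and $z_{1/2}$ lie within distance $R$ of $z^*$.

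**Assumption 2** (Periodic games). $F_{t+m}=F_t$ for some $m\ge2$. Each $F_t$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and $z^*$ is a Nash equilibrium of every $F_t$. The initial points $z_0$ and $z_{-1/2}$ lie within distance $R$ of $z^*$.

### 2.3 TANGENT RESIDUAL

As in [S], the error in a perturbed game is measured in the limit game, and the error in a periodic game is measured in the current game:
$$r(z)=\operatorname{dist}\big(0,F(z)+N_{\mathcal Z}(z)\big),\qquad r_t(z)=\operatorname{dist}\big(0,F_t(z)+N_{\mathcal Z}(z)\big).$$

### 2.4 LEARNING ALGORITHMS

For RG and ARG, the formula for $z_{t+1/2}$ applies for $t\ge1$. All other formulas apply for $t\ge0$.

**RG:**
$$z_{t+1/2}=2z_t-z_{t-1},\qquad z_{t+1}=\Pi\big(z_t-\eta F_t(z_{t+1/2})\big).$$

**ARG:**
$$z_{t+1/2}=2z_t-z_{t-1}+\tfrac{z_0-z_t}{t+1}-\tfrac{z_0-z_{t-1}}{t},\qquad z_{t+1}=\Pi\big(z_t-\eta F_t(z_{t+1/2})+\tfrac{z_0-z_t}{t+1}\big).$$

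**OG:**
$$z_{t+1/2}=\Pi\big(z_t-\eta F_t(z_{t-1/2})\big),\qquad z_{t+1}=z_{t+1/2}+\eta F_t(z_{t-1/2})-\eta F_t(z_{t+1/2}).$$

## 3 CONVERGENCE RESULTS OF THE RG ALGORITHM

Put $\rho_0=R$ and $\rho_s=D$ for $s\ge1$. For integers $0\le s<T$, define
$$\Psi^{\rm RG}(s,T)=\frac{L\rho_s+\sum_{t=s}^{T-1}\delta_t}{\sqrt{T-s}},\qquad \Gamma(s,T)=\Big(\sum_{(s+T)/2\le t<T}\delta_t^2\Big)^{1/2}.$$
Choosing $s\ge1$ discards the perturbations before time $s$, at the price of the diameter.

### 3.1 LOWER BOUND

**Theorem 1.** *Let $T\ge1$, $0<R<\infty$, $R\le D\le\infty$, and let $\delta_t\ge0$ be arbitrary. There is an instance of Assumption 1 in dimension at most two, with affine $F$ and constant maps $G_t$, on which RG satisfies*
$$r(z_T)\gtrsim\min_{0\le s<T}\Psi^{\rm RG}(s,T).$$

*Proof sketch.* We force a slow rotation in resonance during the last $k$ steps. The window $k$ is chosen so that the forced trajectory fits inside $\mathcal Z$. The full proof is in Section B.

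### 3.2 UPPER BOUND

**Theorem 2.** *Under Assumption 1, RG satisfies*
$$r(z_T)\lesssim\Psi^{\rm RG}(s,T)+\Gamma(s,T)\qquad(0\le s<T).$$
*If $\delta_t$ is nonincreasing, $\Gamma$ can be omitted. In that case, for $0<R\le D$, the worst-case residual has exact order $\min_s\Psi^{\rm RG}(s,T)$.*

Under BAP, the choice $s=0$ gives $O(T^{-1/2}+(\sum_{t\ge T/2}\delta_t^2)^{1/2})$. This replaces $\delta_t$ by $\delta_t^2$ in [S, Theorem 2] and does not need a bounded action set.

*Proof sketch.* The potential dissipates the squared difference of consecutive steps. This absorbs the part of the error that is linear in $\delta_t$. An energy estimate bounds the average of the potential over $(s,T]$. The full proof is in Section C.

## 4 CONVERGENCE RESULTS OF THE ARG ALGORITHM

The corresponding quantity for ARG is
$$\Psi^{\rm ARG}(s,T)=\frac{LR}{T}+\frac{(s+1)L\rho_s+\sum_{t=s}^{T-1}(t+1)\delta_t}{T\sqrt{T-s}}.$$

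### 4.1 LOWER BOUND

**Theorem 3.** *Theorem 1 holds for ARG, with $\Psi^{\rm ARG}$ in place of $\Psi^{\rm RG}$.*

*Proof sketch.* The sequence $tz_t$ responds to an impulse in nearly the same way as the RG iterates do. The full proof is in Section B.

### 4.2 UPPER BOUND

**Theorem 4.** *Under Assumption 1, ARG satisfies*
$$r(z_T)\lesssim\Psi^{\rm ARG}(s,T)+\Gamma(s,T)\qquad(0\le s<T).$$
*If $\delta_t$ is nonincreasing, $\Gamma$ can be omitted. In that case, for $0<R\le D$, the worst-case residual has exact order $\min_s\Psi^{\rm ARG}(s,T)$.*

*Proof sketch.* The potential alone loses a factor $\sqrt{\log T}$ at $\delta_t=t^{-3/2}$. We therefore use it only near time $T$. We bound its average through the distance from the exact Halpern proximal path. The full proof is in Section C.

**Corollary 1.** *Under Assumption 1, the following hold. The constants here may depend on all parameters other than $T$.*

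1. *If $D<\infty$ and $\delta_t\to0$, then $r(z_T)\to0$ for RG and ARG.*
2. *ARG has rate $O(1/T)$ if $\sum_tt^2\delta_t^2<\infty$, and also if $\delta_t=O(t^{-3/2})$.*
3. *Let $\delta_t=(t+1)^{-\alpha}$ with $\alpha>0$, and let $0<R\le D$. For $D<\infty$, the worst-case rates are those of Table 1. For $D=\infty$, they are $\Theta(T^{-1/2}\sum_{t=1}^Tt^{-\alpha})$ for RG and $\Theta(T^{-\min\{1,\alpha-1/2\}})$ for ARG.*

## 5 CONVERGENCE RESULTS OF THE OG ALGORITHM

No uniform last-iterate rate exists for arbitrary sequences of games with a common equilibrium, because the game may be zero until time $T$. We show that periodicity restores a rate.

### 5.1 LOWER BOUND IN THE PERIODIC CASE

**Theorem 5.** *There is $C_0=C_0(\sigma)$ with the following property. For every $m\ge5$ and every multiple $T\ge C_0m^2$ of $m$, there is an unconstrained bilinear zero-sum instance of Assumption 2 on which OG satisfies*
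$$r_T(z_{T+1/2})\gtrsim LR\sqrt m\,T^{-1/4}.$$

*Proof sketch.* About $\sqrt T$ slow rotations drift out of phase and realign at time $T$. Two opposite rank-one games in each period detect the realignment. The full proof is in Section D.

### 5.2 UPPER BOUND IN THE PERIODIC CASE

**Theorem 6.** *Under Assumption 2, OG satisfies the following for all $T\ge m$.*

1. *There is $\gamma=\gamma(\sigma)>0$ such that $r_T(z_{T+1/2})\lesssim LR\,(\log m/\log T)^{\gamma}$.*
2. *If every $F_t$ has a $\Lambda$-Lipschitz Jacobian, then*
$$r_T(z_{T+1/2})\lesssim e^{C\Lambda^2R^2/L^2}\,LR\sqrt m\,T^{-1/4}.$$

Bilinear games have $\Lambda=0$, so Theorem 5 matches the second bound in both $m$ and $T$.

*Proof sketch.* We compare the trajectory with its own shift by whole periods. The first part uses shifts of doubly exponentially growing length. For the second part, the displacement over one period is nonincreasing up to a bounded factor. The passage from this displacement to a single step parallels the analysis of cyclic projections by Reich & Zalas (2022). The full proof is in Section E.

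## 6 CONCLUSION

We have found the exact worst-case order of RG and ARG under nonincreasing perturbation bounds, and that of OG in periodic games with Lipschitz Jacobians and period at least five. As usual for worst-case bounds, the hard instances depend on $T$.

For periodic games that are only Lipschitz, a gap remains between Theorem 5 and Theorem 6(1). Theorem 5 does not cover periods two to four. We have not treated the comonotone extensions stated in [S].

## REFERENCES

- [S] *Similarity and separation of last-iterate convergence between optimism and reflected algorithms in time-varying games.* Anonymous manuscript.
- M. Bravo, R. Cominetti, M. Pavez-Signé (2019). Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. arXiv:1705.09340.
- Y. Cai, W. Zheng (2023). Accelerated single-call methods for constrained min-max optimization. arXiv:2210.03096.
- Y. Chen, J. Yu (2025). Classic but everlasting: traditional gradient-based algorithms converge fast even in time-varying multi-player games. ICLR.
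- Y. Feng et al. (2023). On the last-iterate convergence in time-varying zero-sum games: extra gradient succeeds where optimism fails. arXiv:2310.02604.
- Y. Feng, P. Li, I. Panageas, X. Wang (2024). Last-iterate convergence separation between extra-gradient and optimism in constrained periodic games. arXiv:2406.10605.
- N. Golowich, S. Pattathil, C. Daskalakis (2020). Tight last-iterate convergence rates for no-regret learning in multi-player games. arXiv:2010.13724.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos (2019). On the convergence of single-call stochastic extra-gradient methods. NeurIPS.
- D. Kim (2021). Accelerated proximal point method for maximally monotone operators. *Math. Program.*
- L. Liang et al. (2024). An inexact Halpern iteration with application to distributionally robust optimization. Preprint.
- F. Lieder (2021). On the convergence rate of the Halpern-iteration. *Optim. Lett.*
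- Y. Malitsky (2015). Projected reflected gradient methods for monotone variational inequalities. *SIAM J. Optim.*
- Y. Malitsky, M. K. Tam (2020). A forward-backward splitting method for monotone inclusions without cocoercivity. arXiv:1808.04162.
- S. Reich, R. Zalas (2022). Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843.
- R. Tamizholi, S. Chandak, R. Singh (2026). Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846.
- L. Yang, H. Lan, D. Hou, L. Liang, K.-C. Toh (2026). An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742.

## A ADDITIONAL LEMMAS

In all proofs we replace $F_t$ by $\eta F_t$, so that $\eta=1$ and $L=\sigma$. Put $A=F+N_{\mathcal Z}$ and $R_0=\|z_0-z^*\|\le\min\{R,D\}$. We use one classical fact, due to Minty and Rockafellar: $A$ is maximal monotone, so $J=(I+A)^{-1}$ is a nonexpansive map from $\mathbb R^n$ to $\mathcal Z$. It fixes $z^*$.

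To treat RG and ARG together, set
$$(\lambda_t,\iota)=(1,0)\ \text{ for RG},\qquad(\lambda_t,\iota)=(t,1)\ \text{ for ARG}.$$
Thus $\lambda_{t+1}-\lambda_t=\iota$. A hat denotes multiplication by $\lambda_t$, as in $\hat u_t=\lambda_tu_t$. Define
$$x_t=z_t-z_0,\qquad a_t=z_0+\frac{\lambda_t}{\lambda_{t+1}}x_t,\qquad u_0=z_0-z_{1/2},\qquad u_{t+1}=a_t-z_{t+1}.$$
Then $a_t\in\mathcal Z$, and both algorithms satisfy, for $t\ge0$,
$$z_{t+1/2}=a_t-u_t=z_{t+1}+(u_{t+1}-u_t),\qquad z_{t+1}=\Pi\big(a_t-F_t(z_{t+1/2})\big).\tag{1}$$
In particular, $u_{t+1}-F_t(z_{t+1/2})\in N_{\mathcal Z}(z_{t+1})$. Let
$$\xi_{t+1}=F(z_{t+1})-F_t(z_{t+1/2}),\qquad g_{t+1}=u_{t+1}+\xi_{t+1}\in A(z_{t+1}).$$
With $d_t=\lambda_{t+1}\|u_{t+1}-u_t\|$ and $\varepsilon_t=\lambda_{t+1}\delta_t$, equation (1) gives
$$\|\hat\xi_{t+1}\|\le\sigma d_t+\varepsilon_t.\tag{2}$$
Finally, $\hat x_{t+1}=\hat x_t-\hat u_{t+1}$, and hence
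$$\lambda_{t+1}(z_{t+1}-z_t)=-\hat u_{t+1}-\iota x_t,\qquad\lambda_t(z_{t+1}-z_t)=-\hat u_{t+1}-\iota x_{t+1}.\tag{3}$$

**Lemma 1.** *For $t\ge1$, let*
$$V_t=\|\hat g_t\|^2+\|\hat\xi_t\|^2+2\iota\langle\hat g_t,x_t\rangle+2\iota R_0^2.$$
*Then $\|\hat g_t\|^2\le2V_t$, $\|\hat u_t\|^2\le4V_t$, and*
$$V_{t+1}+c\,d_t^2\le(1+C/t^2)V_t+C\varepsilon_t^2.\tag{4}$$

*Proof.* Monotonicity gives $\langle g_t,z_t-z^*\rangle\ge0$, so $\langle g_t,x_t\rangle\ge-R_0\|g_t\|$. Therefore $V_t\ge\frac12\|\hat g_t\|^2+\|\hat\xi_t\|^2$, which proves the first two claims.

Multiply $\langle g_{t+1}-g_t,z_{t+1}-z_t\rangle\ge0$ by $\lambda_t\lambda_{t+1}$ and use (3). This gives
$$\iota\langle\hat g_{t+1},x_{t+1}\rangle-\iota\langle\hat g_t,x_t\rangle\le\langle\hat g_t-\hat g_{t+1},\hat u_{t+1}\rangle.$$
Completing squares, we obtain
$$\begin{aligned}V_{t+1}-V_t&\le2\|\hat\xi_{t+1}\|^2-\|\hat g_t-\hat u_{t+1}\|^2-\|\hat\xi_t\|^2\\&\le2\|\hat\xi_{t+1}\|^2-\tfrac12\|\hat u_{t+1}-\hat u_t\|^2.\end{aligned}\tag{5}$$
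Since $\hat u_{t+1}-\hat u_t=\lambda_{t+1}(u_{t+1}-u_t)+\iota u_t$, inequality (2) bounds the right side by
$$-(\tfrac12-2\sigma^2)d_t^2+d_t\big(4\sigma\varepsilon_t+\iota\|u_t\|\big)+2\varepsilon_t^2.$$
Young's inequality and $\iota\|u_t\|^2\le4V_t/t^2$ now give (4). ∎

**Lemma 2.** *There are $p_t\in\mathcal Z$ and $h_t\in A(p_t)$, for $t\ge1$, such that*
$$\|p_t-z^*\|\le R_0,\qquad\|\hat h_t\|\le2\iota R_0,\qquad\lambda_{t+1}\|p_{t+1}-p_t\|\le4\iota R_0,$$
*and such that $y_t=z_t-p_t$ satisfies $\hat y_{t+1}=\hat y_t-(\hat u_{t+1}-\hat h_{t+1})$.*

*Proof.* For RG, take $p_t=z^*$ and $h_t=0$. For ARG, take $p_0=z_0$ and
$$a_t'=z_0+\tfrac t{t+1}(p_t-z_0),\qquad p_{t+1}=J(a'_t),\qquad h_{t+1}=a_t'-p_{t+1}.$$
The identity for $\hat y_t$ follows from the definitions. The first bound follows by induction from the nonexpansiveness of $J$.

The derivation of (5) used only (3) and $u_t+\xi_t\in A(z_t)$. It therefore applies with $(p_t,h_t,0)$ in place of $(z_t,u_t,\xi_t)$. Hence $\|\hat h_t\|^2+2\langle\hat h_t,p_t-z_0\rangle$ is nonincreasing. At $t=1$ it equals $-\|h_1\|^2\le0$. Since $\langle h_t,p_t-z_0\rangle\ge-R_0\|h_t\|$, the second bound follows. The third follows from (3) for $p_t$. ∎

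**Lemma 3.** *Let $S_s=\sum_{t=s}^{T-1}\varepsilon_t$. For $0\le s<T$,*
$$\sum_{j=s+1}^TV_j\lesssim(\lambda_{s+1}\rho_s+S_s)^2+\iota R_0^2(T-s).\tag{6}$$

*Proof.* **Step 1: distance from the reference path.** Let $b_t=F(z_t)-F(p_t)$. Fix $t\ge1$, and write
$$U=\|\hat u_{t+1}\|,\qquad q=\iota(R_0+\|y_t\|).$$
Apply the monotonicity of $N_{\mathcal Z}$ at $z_{t+1},p_{t+1}$, and that of $F$ at $z_{t+1/2},p_{t+1}$. By (1),
$$\begin{aligned}\langle u_{t+1}-h_{t+1},y_{t+1}\rangle&\ge-\langle F(z_{t+1/2})-F(p_{t+1}),u_{t+1}-u_t\rangle-\delta_t\|y_{t+1}\|\\&\ge-\langle b_{t+1},u_{t+1}-u_t\rangle-\sigma\|u_{t+1}-u_t\|^2-\delta_t\|y_{t+1}\|.\end{aligned}$$
The recursion for $\hat y_t$ in Lemma 2 then gives
$$\|\hat y_{t+1}\|^2\le\|\hat y_t\|^2-\|\hat u_{t+1}-\hat h_{t+1}\|^2+2\lambda_{t+1}^2\langle b_{t+1},u_{t+1}-u_t\rangle+2\sigma d_t^2+2\varepsilon_t\|\hat y_{t+1}\|.\tag{7}$$
The inner product can be written as
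$$\lambda_{t+1}^2\langle b_{t+1},u_{t+1}-u_t\rangle=\langle\hat b_{t+1},\hat u_{t+1}\rangle-\langle\hat b_t,\hat u_t\rangle-\langle w,\lambda_{t+1}u_t\rangle,$$
where
$$w=\lambda_{t+1}(b_{t+1}-b_t)+\frac{\lambda_{t+1}^2-\lambda_t^2}{\lambda_{t+1}}\,b_t.$$
By (3), Lemma 2 and $\|x_t\|\le\|y_t\|+2R_0$,
$$\|w\|\le\sigma\big(U+\iota\|x_t\|+4\iota R_0\big)+2\iota\sigma\|y_t\|\le\sigma(U+6q).$$
We also have $\lambda_{t+1}\|u_t\|\le U+d_t$ and $\|\hat h_{t+1}\|\le2q$. With $\Phi_t=\|\hat y_t\|^2-2\langle\hat b_t,\hat u_t\rangle$, inequality (7) becomes
$$\Phi_{t+1}-\Phi_t\le-U^2+4qU+2\sigma(U+6q)(U+d_t)+2\sigma d_t^2+2\varepsilon_t(\|\hat y_t\|+U+2q).$$
The coefficient of $U^2$ is $-(1-2\sigma)<0$. Moreover, (2) and $\iota\|x_{t+1}\|\le U+2q$ give $V_{t+1}\lesssim U^2+d_t^2+\varepsilon_t^2+q^2$. Young's inequality therefore yields
$$\Phi_{t+1}+cV_{t+1}\le\Phi_t+C(d_t^2+q^2+\varepsilon_t^2)+2\varepsilon_t\|\hat y_t\|.\tag{8}$$

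**Step 2: summation.** Let $E_t=\Phi_t+MV_t$. Here $M=M(\sigma)\ge3$ is large enough that $M$ times (4) absorbs the term $Cd_t^2$ in (8). Since $2\|\hat b_t\|\le\|\hat y_t\|$ and $\|\hat u_t\|^2\le4V_t$,
$$E_t\ge\tfrac12\|\hat y_t\|^2+V_t,\qquad q^2\le2\iota R_0^2+4E_t/t^2.$$
Consequently, for suitable constants $c_1,C_1$,
$$E_{t+1}+c_1V_{t+1}\le(1+C_1/t^2)E_t+C_1\big(\varepsilon_t\sqrt{E_t}+\varepsilon_t^2+\iota R_0^2\big).$$
For $s+1\le t\le T$, put
$$Y_t=E_t+c_1\sum_{j=s+2}^tV_j+C_1\iota R_0^2(T-t).$$
Then $\sqrt{Y_{t+1}}\le(1+C/t^2)(\sqrt{Y_t}+C\varepsilon_t)$. The product $\prod_t(1+C/t^2)$ converges, so $\sqrt{Y_T}\lesssim\sqrt{Y_{s+1}}+S_s$. Together with $V_{s+1}\le E_{s+1}$, this gives
$$\sum_{j=s+1}^TV_j\lesssim E_{s+1}+S_s^2+\iota R_0^2(T-s).$$

**Step 3: the initial energy.** If $s\ge1$, each of $u_s,u_{s+1},x_{s+1},y_{s+1}$ is a difference of two points of $\mathcal Z$, so it has norm at most $D$. If $s=0$, the identity $z^*=\Pi(z^*-F(z^*))$ gives $\|z_1-z^*\|\le(1+\sigma)R+\delta_0$. The same four vectors then have norm $\lesssim R+\delta_0$. In both cases (2) yields $E_{s+1}\lesssim(\lambda_{s+1}\rho_s+\varepsilon_s)^2$, which proves (6). ∎

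**Lemma 4.** *Let $k\ge1$, $0<\omega\le1/(10\sqrt k)$ and $\beta_t\in[1,2]$. Suppose that complex numbers $X_t$ satisfy*
$$X_{t+1}=X_t-i\omega\big(X_t+\beta_t(X_t-X_{t-1})\big)\qquad(t\ge\tau),\tag{9}$$
*with $|X_\tau|=1$ and $|X_\tau-X_{\tau-1}|\le1$. Then $\frac12\le|X_t|\le\frac32$ for $\tau\le t\le\tau+k$.*

*Proof.* Put $v_t=X_t-X_{t-1}$. If $|X_t|\le2$ and $|v_t|\le1$, then $|v_{t+1}|\le4\omega\le1$. Since $1\le|1-i\omega|\le1+\omega^2/2$, we also have $\big||X_{t+1}|-|X_t|\big|\le\omega^2+2\omega|v_t|$. By induction, the modulus changes by at most $2\omega+9k\omega^2<\frac12$ over $k$ steps. ∎

## B MISSING PROOFS OF THEOREMS 1 AND 3

Let
$$\theta=\min_{0\le s<T}\frac{\lambda_{s+1}\rho_s+S_s}{\sqrt{T-s}}\in(0,\infty).$$
For both algorithms, $\min_s\Psi(s,T)\asymp\iota R/T+\theta/\lambda_T$. It suffices to attain each summand on some instance.

Identify the actions $(x,y)\in\mathbb R^2$ with $z=x-iy$. The zero-sum game with cost $\omega xy$ then has $F(z)=i\omega z$ and $z^*=0$. Let $\mathcal Z$ be the centered square of diameter $D$, or the plane if $D=\infty$. Its interior contains the disc $|z|\le D/3$. On that disc the projection is inactive and $r(z)=\omega|z|$. In each rotation instance we compute the unprojected trajectory and check that it stays in the disc.

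### B.1 UNPERTURBED INSTANCES

Take $G_t=0$ and $z_0=z_{1/2}=R'$, where $R'=R/5$.

For RG, let $\omega=\sigma/(5\sqrt T)$. The sequence $z_t/R'$, with $z_{-1}=z_0$, satisfies (9) with $\beta_t=1$. By Lemma 4, $R/10\le|z_t|\le3R/10$ for $t\le T$. Hence $r(z_T)\gtrsim R/\sqrt T$.

For ARG, let $\omega=\sigma/(5T)$. If $|z_j-z_0|\le R'/2$ for all $j\le t$, then $|z_{t+1/2}|\le5R'/2$, and so $|z_{t+1}-z_0|\le|z_t-z_0|+R'/(4T)$. By induction, $|z_t-z_0|\le R'/4$ for $t\le T$. Hence $r(z_T)\gtrsim R/T$.

### B.2 PERTURBED INSTANCES

Call $s\in\{0,\dots,T-1\}$ *heavy* if $S_s\ge\frac\theta2\sqrt{T-s}$. By the definition of $\theta$, every other $s$ satisfies
$$\lambda_{s+1}\rho_s\ge\tfrac\theta2\sqrt{T-s}.\tag{10}$$

**Case 1: no index is heavy.** Taking $s=0$ in (10) gives $\theta\le2R/\sqrt T$. The instances of Section B.1 then have $r(z_T)\gtrsim\theta/\lambda_T$.

**Case 2: $T-1$ is heavy.** Then $\delta:=\delta_{T-1}\ge\theta/(2\lambda_T)$. Take $\mathcal Z=[0,D]\cap\mathbb R$, $F\equiv\delta/2$ and $z_0=z_{1/2}=z^*=0$. Let the only nonzero perturbation be $G_{T-1}\equiv-(\delta+\min\{\delta,D\})/2$. Then $z_t=0$ for $t<T$, and $z_T=\min\{\delta,D\}/2$ is an interior point. Thus $r(z_T)=\delta/2$.

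**Case 3: the largest heavy index is $s\le T-2$.** Let $k=T-s\ge2$. Apply (10) at $s+1$, where $\rho_{s+1}=D$, and use $\lambda_{s+2}\le2\lambda_{s+1}$. This gives
$$\lambda_{s+1}D\ge\tfrac\theta4\sqrt{k-1}\ge\theta\sqrt k/6.\tag{11}$$
Use the rotation with $\omega=\sigma/(5\sqrt k)$ and $z_0=z_{1/2}=0$. Take constant perturbations $G_j\in\mathbb C$ that vanish outside $s\le j<T$.

The sequence $X_t=\lambda_tz_t$ has $X_0=0$ and $X_1=-G_0$. By (1), for $t\ge1$ it satisfies (9) with $\beta_t=\lambda_{t+1}/\lambda_t$ and with the additional term $-\lambda_{t+1}G_t$. By linearity,
$$X_t=-\sum_{s\le j<t}\lambda_{j+1}G_j\,K(t,j),$$
where $K(\cdot,j)$ solves (9) for $t\ge j+1$, with $K(j,j)=0$ and $K(j+1,j)=1$. Lemma 4 gives $\frac12\le|K(t,j)|\le\frac32$ for $s\le j<t\le T$.

Let $\kappa=\theta\sqrt k/(30S_s)$, which is at most $1$ because $s$ is heavy. Choose $|G_j|=\kappa\delta_j$, with phases that make each $-G_jK(T,j)$ real and nonnegative. By (11), for $s<t\le T$,
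$$|z_t|\le\frac{3\kappa S_s}{2\lambda_{s+1}}\le\frac{3D}{10}.$$
The trajectory therefore stays in the disc, and
$$r(z_T)=\frac{\omega|X_T|}{\lambda_T}\ge\frac{\omega\kappa S_s}{2\lambda_T}=\frac{\sigma\theta}{300\lambda_T}.\qquad∎$$

## C MISSING PROOFS OF THEOREMS 2 AND 4

### C.1 FINAL PROOF

Iterating (4) gives $V_T\lesssim V_j+\sum_{t=j}^{T-1}\varepsilon_t^2$ for $1\le j\le T$. Average this over the integers $j\in[(s+T)/2,T]$. There are at least $(T-s)/2$ of them, and all exceed $s$. Lemma 3 yields
$$V_T\lesssim\frac{(\lambda_{s+1}\rho_s+S_s)^2}{T-s}+\iota R^2+\lambda_T^2\Gamma(s,T)^2.$$
Since $r(z_T)\le\|g_T\|\le\sqrt{2V_T}/\lambda_T$, both upper bounds follow.

Now let $\delta_t$ be nonincreasing, and put $\mu=\lfloor(s+T)/2\rfloor\le T-1$. Then $\Gamma(s,T)\le\sqrt{T-s}\,\delta_\mu$, while
$$S_s\ge\delta_\mu\sum_{t=s}^\mu\lambda_{t+1}\ge\delta_\mu(\mu-s+1)\frac{\lambda_{\mu+1}}2\ge\frac{\delta_\mu(T-s)\lambda_T}8.$$
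Hence $\Gamma(s,T)\le8\Psi(s,T)$. The exact orders follow from Theorems 1 and 3. ∎

### C.2 PROOF OF COROLLARY 1

For part 1, take $s=T-k$ with $k$ fixed. Then $\limsup_Tr(z_T)\le CD/\sqrt k$, and $k$ is arbitrary.

For part 2, take $s=0$. Either hypothesis gives $\Gamma(0,T)=O(1/T)$. Either also gives $\sum_{t<T}(t+1)\delta_t=O(\sqrt T)$, by Cauchy–Schwarz in the first case.

For part 3 with $D=\infty$, only $s=0$ gives a finite value, and the rates follow by summation.

Let $D<\infty$, and set aside the term $LR/T$ in $\Psi^{\rm ARG}$. For $s\ge T/2$ and $k=T-s$, both expressions have order $k^{-1/2}+\sqrt k\,T^{-\alpha}$. The minimum of this over $1\le k\le T/2$ has order $T^{-\min\{\alpha,1\}/2}$.

For $s<T/2$, the RG expression is $\gtrsim T^{-1/2}+T^{1/2-\alpha}$, which is no smaller. The ARG expression is $\gtrsim T^{1/2-\alpha}$, and at $s=0$ it is $\lesssim T^{1/2-\alpha}+T^{-1}$. Therefore
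$$\min_s\Psi^{\rm RG}\asymp T^{-\min\{\alpha,1\}/2},\qquad\min_s\Psi^{\rm ARG}\asymp T^{-1}+\min\big\{T^{-\min\{\alpha,1\}/2},\,T^{1/2-\alpha}\big\}.$$
These are the rates in Table 1. ∎

## D MISSING PROOFS OF THEOREM 5

By scaling, take $R=1$. For a real symmetric matrix $M$, the zero-sum game with cost $x^\top My$ has operator $z\mapsto iMz$, where $z=x-iy\in\mathbb C^n$. This operator is monotone and $\|M\|$-Lipschitz, and it vanishes at $0$.

### D.1 THE GAME

Write $T=Km$, and put
$$\ell=\lfloor(m-3)/2\rfloor\ge m/6,\qquad n=\big\lfloor\sqrt{\ell K}/(2\pi)\big\rfloor.$$
With $C_0=\max\{40,\sigma^{-2}\}$, we have $1\le n\le K$ and $(\ell K)^{-1/2}\le\sigma$.

For $0\le\omega\le\frac12$, the number $1-i\omega-\omega^2$ has modulus in $[e^{-\omega^2},1]$. Its argument is $-\arctan(\omega/(1-\omega^2))\le-\omega$. By continuity, for each $a=1,\dots,n$ there is $0<\omega_a\le(\ell K)^{-1/2}$ for which this argument equals $-2\pi a/(\ell K)$.

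Let $\Omega=\operatorname{diag}(\omega_a)$. Then
$$Q:=(I-i\Omega-\Omega^2)^\ell=\operatorname{diag}\big(e^{-(\tau_a+2\pi ia)/K}\big)\qquad\text{with }0\le\tau_a\le1.$$
Let $v=n^{-1/2}(1,\dots,1)^\top$, $P=vv^\top$ and $h=\sigma e^{-2}\sqrt{n/K}\le\sigma$. One period consists of the matrices
$$hP,\ -hP,\ 0,\ \underbrace{\Omega,0,\ \dots,\ \Omega,0}_{\ell\text{ pairs}},$$
followed by one more $0$ if $m$ is even. Start from $z_0=z_{-1/2}=v$.

Without constraints, OG reads $z_{t+1/2}=z_t-iM_tz_{t-1/2}$ and $z_{t+1}=z_t-iM_tz_{t+1/2}$. A zero game leaves $z_{t+1}=z_{t+1/2}=z_t$. Starting from such a state $z$, the block $(\Omega,0)$ produces $(I-i\Omega-\Omega^2)z$. In the block $(hP,-hP,0)$, the second half-iterate equals $z$, and the output is $(I-h^2P)z$. Thus $X_k=z_{km}$ satisfies
$$X_{k+1}=Q(I-h^2P)X_k,\qquad X_0=v.$$

### D.2 THE RESIDUAL AT TIME $T$

Put $\zeta_k=v^\top X_k$ and $\kappa_j=v^\top Q^jv$. Since $\|Q\|\le1$ and $h\le1$, we have $\|X_{k+1}\|^2\le\|X_k\|^2-h^2|\zeta_k|^2$. Hence $\sum_k|\zeta_k|^2\le h^{-2}$. Also, $\kappa_K=\frac1n\sum_ae^{-\tau_a}\ge1/e$.

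Expanding the real exponential gives
$$\kappa_j=\sum_{p\ge0}\frac{(-j/K)^p}{p!}\cdot\frac1n\sum_{a=1}^n\tau_a^p\,e^{-2\pi iaj/K}.$$
The frequencies $a$ are distinct modulo $K$. By Parseval's identity, each normalized inner sum has $\ell^2$ norm at most $\sqrt{K/n}$ over $j=1,\dots,K$. Therefore $(\sum_{j=1}^K|\kappa_j|^2)^{1/2}\le e\sqrt{K/n}$.

Unrolling the recursion gives $\zeta_K=\kappa_K-h^2\sum_{j=0}^{K-1}\kappa_{K-j}\zeta_j$. By Cauchy–Schwarz,
$$|\zeta_K|\ge\frac1e-he\sqrt{K/n}=\frac{1-\sigma}e.$$
At time $T$ the matrix is $hP$, and $z_{T+1/2}=(I-ihP)X_K$. Consequently,
$$r_T(z_{T+1/2})=h\,|1-ih|\,|\zeta_K|\gtrsim\sqrt{n/K}\gtrsim(\ell/K)^{1/4}\gtrsim\sqrt m\,T^{-1/4}.\qquad∎$$

## E MISSING PROOFS OF THEOREM 6

### E.1 COMPARISON OF TWO TRAJECTORIES

The notation of this section is independent of Section A. Write
$$w_t=z_{t+1/2},\qquad v_t=w_t-w_{t-1},\qquad a_t=\|v_t\|,\qquad\xi_t=w_t-z_{t+1},\qquad Z_t=(z_t,\xi_{t-1}).$$
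For $t\ge0$, we have $\xi_t=F_t(w_t)-F_t(w_{t-1})$, so $\|\xi_t\|\le\sigma a_t$. Moreover,
$$z_t-z_{t+1}=\xi_t-\xi_{t-1}-v_t\in F_t(w_t)+N_{\mathcal Z}(w_t).$$
Thus, for $t\ge1$,
$$r_t(w_t)\le\|Z_{t+1}-Z_t\|\lesssim a_t+a_{t-1}.\tag{12}$$

Let $\Delta$ denote the difference between two OG trajectories for the same sequence of games. Monotonicity gives $\langle\Delta z_t-\Delta z_{t+1},\Delta w_t\rangle\ge0$. Equivalently,
$$\|\Delta z_{t+1}\|^2\le\|\Delta z_t\|^2+\|\Delta\xi_t\|^2-\|\Delta v_t+\Delta\xi_{t-1}\|^2.$$
Using $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$, we obtain
$$\|\Delta Z_{t+1}\|^2\le\|\Delta Z_t\|^2-\tfrac12\|\Delta v_t\|^2+2\|\Delta\xi_t\|^2.\tag{13}$$
The constant sequence $z^*$ is a trajectory. Hence $E_t=\|Z_t-(z^*,0)\|^2$ satisfies
$$E_{t+1}\le E_t-(\tfrac12-2\sigma^2)a_t^2,\qquad E_0\le5R^2,\qquad\sum_{t\ge0}a_t^2\lesssim R^2.\tag{14}$$
If $\tau$ is a multiple of $m$, the trajectory shifted by $\tau$ is also a trajectory. Put $H_t^\tau=\|Z_{t+\tau}-Z_t\|^2$. By (12) and Cauchy–Schwarz,
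$$H_j^\tau\lesssim\tau\sum_{t=j-1}^{j+\tau-1}a_t^2\qquad(j\ge1).\tag{15}$$

### E.2 LIPSCHITZ OPERATORS

By (13) and Young's inequality,
$$H^\tau_{t+1}-H^\tau_t\le-\tfrac12(a_{t+\tau}-a_t)^2+2\sigma^2(a_{t+\tau}+a_t)^2\le-c\,a_{t+\tau}^2+Ca_t^2.$$
Let $S(k)=\sum_{t=T-k+1}^Ta_t^2$, and suppose that $\tau'=\tau^2+2\tau\le T+1$. For $T-\tau'+2\le j\le T-2\tau+1$, sum the last inequality over $t=j,\dots,T-\tau$. This gives
$$c\,S(\tau)\le H_j^\tau+C\big(S(\tau')-S(\tau)\big).$$
Average over these $\tau^2$ values of $j$. The indices arising from (15) lie in $[T-\tau'+1,T-\tau]$, and each occurs at most $\tau+1$ times. Hence $S(\tau)\lesssim S(\tau')-S(\tau)$. Equivalently, $S(\tau')\ge4^\gamma S(\tau)$ for some $\gamma=\gamma(\sigma)>0$.

Apply this along $\tau_k=(m+1)^{2^k}-1$. These numbers are multiples of $m$ and satisfy $\tau_{k+1}=\tau_k^2+2\tau_k$. The largest $k$ with $\tau_k\le T+1$ has $2^k\gtrsim\log T/\log m$. By (12) and (14),
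$$r_T(w_T)^2\lesssim S(m)\lesssim4^{-\gamma k}R^2\lesssim R^2(\log m/\log T)^{2\gamma}.$$
This proves part 1.

### E.3 LIPSCHITZ JACOBIANS

After normalization, the Jacobians are $\Lambda'$-Lipschitz, where $\Lambda'$ equals $\sigma\Lambda/L$ in the original units. Take $\tau=m$ and write $H_t=H_t^m$. We have
$$\begin{aligned}\xi_{t+m}-\xi_t={}&F_t(w_{t+m-1}+v_{t+m})-F_t(w_{t+m-1}+v_t)\\&+\int_0^1\big[\nabla F_t(w_{t+m-1}+\vartheta v_t)-\nabla F_t(w_{t-1}+\vartheta v_t)\big]v_t\,d\vartheta.\end{aligned}$$
Since $w_{t-1}=z_t+\xi_{t-1}$, it follows that
$$\|\Delta\xi_t\|\le\sigma\|\Delta v_t\|+\Lambda'a_t\sqrt{2H_t}.$$
Substituting this in (13) and using Young's inequality gives $H_{t+1}\le(1+C\Lambda'^2a_t^2)H_t$.

By (14), $H_{T-1}\le e^{C\Lambda'^2R^2}H_j$ for $1\le j\le T-1$. By (14) and (15), $\sum_{j\ge1}H_j\lesssim m^2R^2$. Therefore
$$H_{T-1}\lesssim e^{C\Lambda'^2R^2}m^2R^2/T.$$
Finally, since $m\ge2$, inequalities (12) and (14) give
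$$r_T(w_T)^2\lesssim E_{T-1}-E_{T-1+m}\le2\sqrt{E_0H_{T-1}}\lesssim e^{C\Lambda'^2R^2}\,\frac{mR^2}{\sqrt T}.$$
Taking square roots and undoing the normalization proves part 2. ∎
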